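# PARITY SPLITS ONE-ROUND PRIVATE SUBGRAPH COUNTING: LOCAL AND ROBUST-SHUFFLE PRIVACY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Even closed-walk counts of a graph are determined by its common-neighbor matrix and odd ones are not. It has been open whether this difference limits what private protocols can achieve. We show that it does when the privacy budget is small. For a fixed pattern $H$, we ask for the smallest order of $\varepsilon$ above which one round of edge-private communication can estimate the density of $H$, in every $n$-vertex graph, with vanishing error. In the shuffle model, with privacy that survives the dropout of a constant fraction of users, this threshold is $n^{-3/2}$ for even cycles and $n^{-1}$ for odd cycles. In the local model it is $n^{-1}$ and $n^{-3/4}$. All four values are tight up to constants. The lower bounds allow arbitrary randomizers, unlimited communication, and any $\delta\le\varepsilon^2$. The odd thresholds are also those of every connected non-bipartite pattern, and of estimating the whole unlabeled graph in cut distance. We further classify connected bipartite patterns without leaves. If $d\ge3$ is the smaller of the maximum degrees of the two sides, the local threshold is $n^{-3/4}$. The shuffle threshold is $n^{-1-1/(2d-2)}$ up to a logarithm, provided privacy is required even when the surviving fraction of users is a constant below $1/(d-1)$. Patterns with $d=2$ behave like even cycles.

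## 1 INTRODUCTION

Subgraph densities are the basic statistics of a dense network. If each vertex is a user who knows only its own adjacency row, they must be assembled from randomized reports. In the *local* model the analyzer sees who sent each report. In the *shuffle* model it sees only the pooled messages. Under edge differential privacy (DP), randomized response counts triangles with error $O(n^2/\varepsilon+n^{3/2}/\varepsilon^3)$, which is optimal for one local round at small constant $\varepsilon$ (Eden et al., 2023). Shuffle protocols for small patterns gain accuracy by aggregating wedges, that is, paths of length two (Imola et al., 2022; Fang & Yi, 2025).

Anonymous (2027) observed that wedges treat the two parities differently. For the adjacency matrix $A$, an even trace $\mathrm{tr}(A^k)$ is a function of $A^2$, which is a sum over users. An odd trace keeps one unpaired factor of $A$, which that paper calls the *seam*. It conjectures that a restricted class of shuffle protocols cannot overcome the seam, and asks whether parity affects the accuracy attainable with a shuffler. Its lower bound covers protocols that randomize each edge separately, and has the same form for both parities.

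We answer the question by finding the budget at which estimation stops being possible. For dropout-robust shuffle protocols, odd cycles need a budget $\sqrt n$ times larger than even cycles. For local protocols the factor is $n^{1/4}$.

The obstruction is already visible in that paper's example of two triangles versus a hexagon. Give the vertices of a complete tripartite graph random signs $s_v$, and keep the edge $uv$ when $s_us_v=b$. This yields a blow-up of two triangles for $b=1$ and of $C_6$ for $b=-1$. The sign $s_v$ enters a protocol twice: it multiplies the whole row of $v$, and it sets one bit in the rows of other users. To learn $b$, the analyzer must compare these two appearances. But a private randomizer responds almost identically to a random row and to its complement. Their output laws are typically at distance $O(\varepsilon\sqrt n)$, far below the $O(\varepsilon n)$ that group privacy allows. This makes the comparison expensive, and even cycles do not need it.

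**Contributions.**

- **Parity split.** We determine the one-round thresholds of all cycles in the local and robust shuffle models. At $\varepsilon=1/n$, a robust shuffle protocol can estimate even-cycle densities with polynomially small error, while every such protocol with $\delta\le\varepsilon^2$ has constant error on odd cycles (Corollary 1).
- **Classification.** One integer $d(H)$ gives the threshold exponent of every connected pattern that is non-bipartite or has no leaves (Theorem 1). There are two classes in the local model. There are infinitely many in the shuffle model, under the robustness condition stated below.
- **The whole graph.** One local round recovers any graph, up to relabeling and small cut distance, as soon as $\varepsilon\gg n^{-3/4}$, and this is optimal (Corollary 2). For fixed accuracy each user sends a constant number of scalars. Per-edge randomization needs $\varepsilon\gg n^{-1/2}$.

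**Results and scope.** The table lists the thresholds. Errors are additive and worst-case over graphs, and all protocols have one round. The split we prove occurs at polynomially small $\varepsilon$; we make no claim of a split at constant $\varepsilon$. Entries marked † are tight up to a factor $\log(n/\delta)$, and their lower bounds assume privacy for every set of at least $\gamma n$ surviving users, with $\gamma<1/(d-1)$. The other shuffle entries hold for every fixed $\gamma\in(0,1)$.

| Examples | $d(H)$ | Per-edge, pure DP | Local | Robust shuffle |
|---|---|---|---|---|
| even cycles, $K_{2,t}$ with $t\ge2$ | $2$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-3/2}$ |
| $K_{3,3}$, the cube | $3$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-5/4}$ † |
| $K_{d,t}$ with $t\ge d\ge3$ | $d$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1-1/(2d-2)}$ † |
| odd cycles, $K_t$ with $t\ge3$ | $\infty$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1}$ |

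## 2 PRELIMINARIES

**Differential privacy.** Laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is *$(\varepsilon,\delta)$-edge-DP* if its output laws on any two graphs differing in one edge are $(\varepsilon,\delta)$-close. Privacy parameters add under composition. A product of pairs that are $(\varepsilon_b,0)$-close is also $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-close, where $\rho=\frac12\sum_b\varepsilon_b^2$ (Bun & Steinke, 2016).

**Trust models.** User $v\in[n]$ holds row $a_v$ of $A$. It applies its own randomizer, using public coins and independent private coins. Privacy must hold for every value of the public coins.

**Definition 1** (One-round protocols)**.** *In a* local *protocol the analyzer sees the labeled messages of all users, and this tuple is $(\varepsilon,\delta)$-edge-DP. In a* $\gamma$-robust shuffle *protocol each user sends a finite multiset of messages and the analyzer sees their union. For every set $S$ of at least $\gamma n$ users, the union of the messages from $S$ must be $(\varepsilon,\delta)$-edge-DP.*

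The second notion is the robustness of Balcer et al. (2021), applied to edge neighbors. It protects every edge, including one whose other endpoint has dropped out, and our lower bounds use this. Accuracy is required only when everyone participates. Throughout, $\gamma\in(0,1)$ is fixed. Hidden constants may depend on $\gamma$ and on the pattern.

**Primitives.** We use the following standard tool, proved in Appendix A.1. Its shuffle part is a version of the correlated-noise mechanism of Ghazi et al. (2020).

**Lemma 1** (Summation)**.** *Let $\varepsilon\le1$. Suppose each $f_v(a_v)\in\mathbb Z^B$ moves by at most $\Delta$ in $\ell_2$ when one bit of $a_v$ flips. Then one round can release $\sum_vf_v+\xi$, where the coordinates of $\xi$ are independent, centered, and independent of the data. Their standard deviation is $O(\Delta\sqrt{Bn}/\varepsilon)$ in the local model with $\delta=0$. It is $O(\Delta\sqrt{\min\{B,\log(2/\delta)\}}/\varepsilon)$ in the robust shuffle model, for any $\delta\in(0,1)$.*

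**Graph notation.** A pattern $H$ is a simple graph with $k$ vertices and $e(H)$ edges. Its density is $t(H,G)=\hom(H,G)/n^k$. The number of non-induced copies of $H$ is $n^kt(H,G)/|\mathrm{Aut}(H)|+O(n^{k-1})$, so copies and homomorphisms have the same thresholds. We write $\bar A=A/n$. Then $\|\bar A\|_{\rm op}\le\|\bar A\|_F\le1$ and $t(C_k,G)=\mathrm{tr}(\bar A^k)$.

## 3 THE THRESHOLD CLASSIFICATION

### 3.1 SETUP

**Definition 2** (Privacy threshold)**.** *Fix a pattern $H$ and a model.*

- *A scale $\theta$ is* sufficient *if for every $\eta>0$ there is $C$ with the following property. For all $n$, all $\varepsilon\in[C\theta,1]$ and all $\delta\in(0,1)$, some protocol estimates $t(H,G)$ within $\eta$ with probability at least $1-\eta$ on every graph.*
- *It is* necessary *if for every $C$ there is $\eta>0$ with the following property. For all large $n$, all $\varepsilon\le C\theta$ and all $\delta\le\varepsilon^2$, every protocol errs by at least $\eta$ with probability at least $1/4$ on some graph.*

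*A scale that is both is the* threshold.

For connected bipartite $H$, let $d(H)$ be the smaller of the maximum degrees of its two sides. For non-bipartite $H$, let $d(H)=\infty$.

### 3.2 THE THRESHOLDS

**Theorem 1** (Classification)**.** *Let $H$ be connected, and either non-bipartite or of minimum degree at least two. Put $d=d(H)$.*

*(a) The local threshold is $n^{-1}$ if $d=2$, and $n^{-3/4}$ if $3\le d\le\infty$.*

*(b) The $\gamma$-robust shuffle threshold is $n^{-3/2}$ if $d=2$, and $n^{-1}$ if $d=\infty$.*

*(c) If $3\le d<\infty$, the scale $n^{-1-1/(2d-2)}\log(n/\delta)$ is sufficient in the $\gamma$-robust shuffle model. The scale $n^{-1-1/(2d-2)}$ is necessary when $\gamma<1/(d-1)$.*

Sufficiency is Theorem 2 (§4), and necessity follows from Theorem 3 (§5). Those two theorems also give the following comparison directly.

**Corollary 1** (Parity splits accuracy)**.** *Take $\varepsilon=n^{-1}$ in the robust shuffle model, or $\varepsilon=n^{-3/4}$ in the local model, with $0<\delta\le\varepsilon^2$. For even $k\ge4$, some protocol estimates $\mathrm{tr}(A^k)$ within $n^{k-\Omega(1)}$ with probability $1-o(1)$ on every graph. For odd $k\ge3$, every protocol errs by $\Omega(n^k)$ with probability at least $1/4$ on some graph.*

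### 3.3 FROM PATTERNS TO THE WHOLE GRAPH

Let $\delta_\square$ be the cut distance between unlabeled graphs. We use two results of Borgs et al. (2008). First, $|t(H,G)-t(H,G')|=O_H(\delta_\square(G,G'))$. Second, for every $\eta>0$ there are $\eta'>0$ and a finite family of patterns such that agreement within $\eta'$ on that family implies $\delta_\square(G,G')\le\eta$.

**Corollary 2** (Cut distance)**.** *For the task of outputting a graph $\widehat G$ with error measured by $\delta_\square(\widehat G,G)$, the threshold is $n^{-3/4}$ in the local model and $n^{-1}$ in the robust shuffle model.*

*Proof.* Estimate the finite family within $\eta'/2$ by Theorem 2(a). By exhaustive search, output any $n$-vertex graph that matches the estimates within $\eta'/2$. When the estimates are accurate, $G$ itself qualifies. Necessity follows from Theorem 3 with $H=K_3$. □

So every parameter that is continuous in cut distance, such as the maximum-cut density, can be estimated at the budget that triangles require.

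## 4 ONE-ROUND ESTIMATORS

### 4.1 CONSTRUCTION

Put $w_v=a_v/\sqrt n$ and define the *row* and *column* tensors
$$R_p=\frac1n\sum_v w_v^{\otimes p},\qquad T_p=\frac1n\sum_v(\bar Aw_v)^{\otimes p}.$$
Both have Frobenius norm at most one, and $R_2=\bar A^2$. A user can compute its summand of $R_p$ but not its summand of $T_p$. Our protocols evaluate these tensors, $\bar A$, and $\bar A^3$ on public random sign vectors.

Call a quantity *answerable at scale $\theta$* if for every $\eta\in(0,\frac12]$ there is $C=\eta^{-O(1)}$ such that, whenever $C\theta\le\varepsilon\le1$, some protocol returns it within $\eta$ with probability at least $1-\eta$ on every graph. The probability includes the public coins.

**Lemma 2** (Four queries)**.** *Let each of $g,g',g_1,\dots,g_p$ be public and uniform on $\{\pm1\}^n$, with any joint law. For fixed $p$:*

*(a) $R_p(g_1,\dots,g_p)$ is answerable at scale $n^{-1}$ locally, and at scale $n^{-3/2}$ with robust shuffling.*

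*(b) $g^\top\bar Ag'$ is answerable at scale $n^{-1}$ with robust shuffling.*

*(c) $g^\top\bar A^3g'$ is answerable at scale $n^{-3/4}$ locally.*

*(d) For $p\ge2$, $T_p(g_1,\dots,g_p)$ is answerable at scale $n^{-1-1/(2p-2)}\log(n/\delta)$ with robust shuffling.*

*The local protocols have $\delta=0$.*

*Proof sketch.* The projection $\langle w_v,g\rangle$ is typically $O(1)$ and has sensitivity $n^{-1/2}$, which gives (a) and (b). For (c), users release noisy versions of both $\bar Ag$ and $\bar A^2g'$. When $\varepsilon\ll n^{-1/2}$ the noise dominates both vectors. The product of the two noises still contributes only about $1/(\varepsilon^4n^3)$ to the variance of their inner product. For (d), we compress the coordinates in blocks of size about $n^{1/(p-1)}$, using $p$ sign vectors whose coordinatewise product is one. Full proof in Appendix A.2. □

### 4.2 FROM QUERIES TO NETWORKS

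A *network* is a fixed loopless multigraph whose nodes carry tensors $R_p$, $T_p$, $\bar A$ or $\bar A^3$, with one incident link per index. Its *value* is the contraction of these tensors along all links.

**Lemma 3** (Contraction)**.** *If the query of every node is answerable at scale $\theta$, so is the value of the network.*

*Proof.* Put an independent uniform sign vector on each link. Let $X$ be the product, over nodes, of the tensor evaluated at its incident vectors. Each vector occurs linearly in two factors, and $\mathbb E[gg^\top]=I$, so $\mathbb EX$ is the value. Each factor is a bounded-degree polynomial in independent signs with $L^2$ norm at most one. Hypercontractivity and Hölder's inequality give $\mathbb EX^2=O(1)$.

By Chebyshev's inequality, the average of $J=O(\eta^{-3})$ independent copies is within $\eta/2$ of the value with probability $1-\eta/3$. All $O(J)$ factors have size $\eta^{-O(1)}$ with probability $1-\eta/3$. It therefore suffices to answer each factor with error and failure probability a fixed power of $\eta$. Run these queries in parallel with distinct message tags, dividing $(\varepsilon,\delta)$ equally. □

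### 4.3 EXTENSION TO ALL PATTERNS

Networks compute densities of subdivided patterns, and these turn out to be enough. Let $K^{(j)}=n\bar A^j$, whose entries lie in $[0,1]$. For path lengths $\mathbf j=(j_e)_{e\in E(H)}$, put
$$t_{\mathbf j}(H,G)=\mathbb E_{\phi}\prod_{xy\in E(H)}K^{(j_{xy})}_{\phi(x)\phi(y)},$$
where $\phi:V(H)\to[n]$ is uniform. Taking all lengths equal to one gives $t(H,G)$.

**Lemma 4** (Odd subdivisions)**.** *For every $H$ and $\eta>0$, some finite linear combination of the $t_{\mathbf j}(H,\cdot)$, with all lengths odd and at least five, is within $\eta$ of $t(H,G)$ for every $G$.*

*Proof.* The polynomials $f_s(\lambda)=\lambda(1-(1-\lambda^4)^s)$ contain only odd powers of degree at least five. They converge to $\lambda$ uniformly on $[-1,1]$. The entries of $nf_s(\bar A)$ are bounded by the sum of the absolute coefficients of $f_s$, uniformly in $G$.

Replace $A$ by $nf_s(\bar A)$ on the edges of $H$ one at a time, choosing a new $s$ each time. At the edge $xy$, fix the images of all other vertices. Since $H$ is simple, the remaining factors form a function of $\phi(x)$ times a function of $\phi(y)$. The product of their sup norms is at most a constant $M$ determined by the earlier choices. The replacement therefore changes the expectation by at most $M\|\bar A-f_s(\bar A)\|_{\rm op}$, which is below $\eta/e(H)$ for large $s$. Expanding the polynomials gives the linear combination. □

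**Theorem 2** (Sufficient scales)**.**

*(a) For every $H$, the scale $n^{-3/4}$ is sufficient locally and $n^{-1}$ is sufficient with robust shuffling.*

*(b) Let $H$ be connected and bipartite with minimum degree at least two, and put $d=d(H)$. If $d=2$, the scales $n^{-1}$ and $n^{-3/2}$, respectively, are sufficient. If $d\ge3$, the scale $n^{-1-1/(2d-2)}\log(n/\delta)$ is sufficient with robust shuffling.*

*The local protocols have $\delta=0$. For cycles one can take $C=\eta^{-O(1)}$ in Definition 2.*

*Proof.* (a) Isolated vertices do not affect densities, so delete them. By Lemma 4 it suffices to estimate finitely many $t_{\mathbf j}$. Place $R_{\deg x}$ at each vertex $x$. Along an edge of length $j$, place a chain of matrices with product $\bar A^{j-2}$. The chain consists of copies of $R_2$ together with one $\bar A^3$ in the local model, or one $\bar A$ in the shuffle model. Since $w_u^\top\bar A^{j-2}w_v=K^{(j)}_{uv}$, this network has value $t_{\mathbf j}$. Lemmas 2 and 3 apply.

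(b) Let $U,U'$ be the sides of $H$, with all degrees in $U'$ at most $d$. Place row tensors on $U$. If $d=2$, turn each vertex of $U'$ into a link between its two neighbors. This network has value $t(H,G)$ and uses only query (a).

If $d\ge3$, place column tensors on $U'$, and place $(j-3)/2$ copies of $R_2$ along an edge of length $j$. Since $w_u^\top\bar A^{j-3}(\bar Aw_v)=K^{(j)}_{uv}$, the value is $t_{\mathbf j}$. This uses query (a) and query (d) with $2\le p\le d$. Lemmas 3 and 4 complete the argument.

Cycles do not need Lemma 4, so their constants stay polynomial in $1/\eta$. Indeed, $\mathrm{tr}(\bar A^k)$ is the value of a ring of copies of $R_2$, with one $\bar A$ or $\bar A^3$ added when $k$ is odd. The one exception is the local triangle, where the ring would be a loop. There we average copies of $g^\top\bar A^3g$, which has mean $\mathrm{tr}(\bar A^3)$ and variance at most two. □

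## 5 LOWER BOUNDS AND THE SEAM

**Theorem 3** (Necessary scales)**.** *Let $H$ be as in Theorem 1, and let $n^{-a}$ be the scale claimed there to be necessary in the given model. In case (c) assume $\gamma<1/(d-1)$. There are $c,n_0>0$ such that the following holds whenever $\delta\le\varepsilon^2$ and $\min\{n,\varepsilon^{-1/a}\}\ge n_0$. On some $n$-vertex graph, with probability at least $1/4$, any given protocol misses $\hom(H,G)$ by at least*
$$c\,\min\{n,\varepsilon^{-1/a}\}^k.$$

For $\varepsilon\le Cn^{-a}$ this error is $\Omega(n^k)$, as Theorem 1 requires.

**The hard family.** We use random blow-ups of the construction of Cai et al. (1992). Let $F$ be the graph left by repeatedly deleting leaves of $H$. It is connected, has minimum degree at least two, and satisfies $d(F)=d(H)$. For each $i\in V(F)$ take a class $V_i$ of $m$ users. All other users are *padding*: they form a clique and have no further edges.

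A *type* for class $i$ is a sign vector indexed by the neighbors of $i$ in $F$. Its *parity* is the product of its coordinates. Each $v\in V_i$ receives a *row type* $\alpha_v$ and a *column type* $\beta_v$, independently of other users. For $ij\in E(F)$, $v\in V_i$ and $u\in V_j$, set
$$a_v(u)=\mathbf 1[\alpha_v(j)\,\beta_u(i)=1].\tag{1}$$
All other bits of these rows are zero.

A class is *tied* with parity $b_i$ if $\alpha_v=\beta_v$ is uniform among types of that parity. It is *untied* with parities $(p_i,q_i)$ if $\alpha_v$ and $\beta_v$ are independent and uniform with those parities. When every class is tied, (1) defines a graph. Let $\mathcal G_+$ be its law when all $b_i=1$, and $\mathcal G_-$ its law when one fixed $b_i$ equals $-1$. For $F=K_3$ these are blow-ups of two triangles and of $C_6$. When $m=\Theta(n)$ and the padding has linear size, all degrees are $\Theta(n)$ with high probability.

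Untied rows need not come from a graph. We can still run the randomizers on them, and we use these runs only as intermediate experiments. Put $\kappa=\sqrt{\varepsilon^2+4\delta}$.

**Lemma 5** (Count gap)**.** *There are $c_H>0$ and a number $t^*$ such that $\hom(H,G)\ge t^*+c_Hm^k$ with probability $1-O(1/m)$ under $\mathcal G_+$, and $\hom(H,G)\le t^*-c_Hm^k$ with probability $1-O(1/m)$ under $\mathcal G_-$.*

**Lemma 6** (Cutting the seam)**.** *Replace a tied class of parity $b_i$ by an untied class of parities $(b_i,b_i)$, with the other classes in any fixed state. The analyzer's view changes in total variation by $O(m^{3/2}\kappa^2)$ in the local model. It changes by $O(m\kappa)$ in the robust shuffle model, provided there are at least $\gamma n$ padding users.*

**Lemma 7** (Flipping a column parity)**.** *Suppose every class is untied, and let $1\le r<\deg_F(j)$. Negating $q_j$ changes the view in total variation by at most $\sqrt{2m\lambda^r}$. In the local model $\lambda=m\kappa^2$. In the robust shuffle model $\lambda=m^2\kappa^2$, provided there are at least $r\lceil\gamma n\rceil$ padding users.*

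*Proof idea.* The other users reveal $O(m\kappa^2)$ information about $\beta_v$ in the local model, and $v$ reveals equally little about $\alpha_v$ on average. The information that the two agree is bounded by the product. In the shuffle model we use only the second bound and apply a Poincaré inequality across users. For Lemma 7, different classes see different coordinates of $\beta_v$, so the posterior biases of those coordinates multiply. Full proofs are in Appendices A.3–A.6. □

*Proof of Theorem 3.* Start from $\mathcal G_+$ and from $\mathcal G_-$, and untie every class by Lemma 6.

The untied rows have a symmetry. For $ij\in E(F)$, negate $\alpha_v(j)$ for all $v\in V_i$ and $\beta_u(i)$ for all $u\in V_j$. This preserves (1) and negates $p_i$ and $q_j$. Regard the parities as labels on the bipartite double cover of $F$, whose edges join $p_i$ to $q_j$. The law of the rows then depends only on the product of the labels in each component of the cover.

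If $F$ is not bipartite, the cover is connected and the product is $\prod_ib_i^2=1$. The two untied experiments coincide.

If $F$ is bipartite, the cover has two components, each with product $\prod_ib_i$. We pass from one experiment to the other by negating one $q_j$ on each side of $F$. Each side contains a vertex of degree at least $d$. Apply Lemma 7 at these two vertices, with $r=\min\{d-1,2\}$ in the local model and $r=d-1$ in the shuffle model.

Up to constants, the total variation between the views under $\mathcal G_+$ and $\mathcal G_-$ is therefore at most:

| | $d=2$ | $3\le d<\infty$ | $d=\infty$ |
|---|---|---|---|
| Local | $m^{3/2}\kappa^2+m\kappa$ | $m^{3/2}\kappa^2$ | $m^{3/2}\kappa^2$ |
| Shuffle | $m^{3/2}\kappa$ | $m\kappa+\sqrt m\,(m\kappa)^{d-1}$ | $m\kappa$ |

Each distance is at most $1/4$ once $\kappa m^a$ is a small enough constant. Since $\kappa\le\sqrt5\,\varepsilon$, this holds for $m=\lfloor c'\min\{n,\varepsilon^{-1/a}\}\rfloor$ with $c'$ small. For small $c'$ and large $n_0$ there is also enough padding, because $\gamma<1$ and, where Lemma 7 is used with shuffling, $(d-1)\gamma<1$.

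Test between the two laws by comparing the estimate with $t^*$. The two error probabilities sum to at least $3/4$. For large $n_0$, each exceptional event in Lemma 5 has probability at most $1/8$. So under one of the laws the estimate errs by at least $c_Hm^k$ with probability at least $1/4$. The same then holds for some graph in its support. □

The split disappears if each edge must be randomized separately, which is the lower-bound model of Anonymous (2027). The following is proved in Appendix A.7.

**Proposition 1** (Per-edge protocols)**.** *If each edge bit passes independently through its own pure $\varepsilon$-DP channel, every pattern in Theorem 1 has threshold $n^{-1/2}$.*

*Remark* 1 (Scope of the barrier). Some robustness assumption is needed. Without one, a shuffler can emulate any central mechanism (Bitansky et al., 2025), so $\varepsilon\gg n^{-2}$ suffices for every pattern. We do not treat the weaker requirement that protects only edges between two honest users. The seam conjectures of Anonymous (2027) concern error rates for $\varepsilon\gg1/n$ in a class with bounded influence per edge. Theorem 3 drops the influence restriction and adds robustness. It gives the conjectured order $n^{k-1}/\varepsilon$ at the endpoint $\varepsilon=\Theta(1/n)$, and does not decide those conjectures as stated.

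## 6 RELATED WORK

**Private graph counting.** Eden et al. (2023) and Suppakitpaisarn et al. (2025) find the one-round local error of cliques at small constant $\varepsilon$. Chen & Peng (2026) obtain error $O(n^{k-3/2}/\varepsilon^{e(H)})$ in two local rounds, which is optimal in $n$. They also use random sign sketches of rows in an interactive protocol for bounded degrees. For triangles, both their two-round bound and that of randomized response become trivial at $\varepsilon=n^{-1/2}$. Imola et al. (2022) and Fang & Yi (2025) give shuffle protocols for small patterns. Anonymous (2027) covers all odd cycles for $\varepsilon\ge n^{-1/2}$, up to a logarithm for triangles. That paper also separates shuffling from per-edge randomization on a random family. Theorem 1 separates robust shuffling from all one-round local protocols in the worst case. We know of no earlier bound that separates odd from even cycles on dense graphs in either model.

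**Techniques.** Lemma 3 is the sketch of Alon et al. (1999), as used for joins by Dobra et al. (2002) and for Schatten norms by Li et al. (2014). Releasing one public random projection per user is in the spirit of Bassily & Smith (2015). Replacing an edge by a combination of longer paths follows the connectors of Lovász & Szegedy (2009). Homomorphism counts of the graphs of Cai et al. (1992) are studied by Roberson (2022), and Lemma 5 is a random version of the known gap. Using padding users as a source of noise comes from Balcer et al. (2021); see also Cheu & Ullman (2021). Andoni et al. (2010) combine Hellinger distance with Poincaré inequalities in communication complexity. Lemma 7 draws on two older ideas: private transcripts leave input bits unpredictable (McGregor et al., 2010), and the biases of independent sources multiply (Santha & Vazirani, 1986).

## 7 CONCLUSION

Parity determines how small a budget suffices for one-round cycle counting, both locally and with a robust shuffler. The cause is the cost of matching a user's own row to that user's entries in other rows. A budget that pays for this matching suffices for every subgraph density. Below it, robust shuffle protocols can still estimate bipartite patterns, down to scales governed by $d(H)$. We leave open the exact error of odd cycles above their threshold, the thresholds of bipartite patterns with leaves, and whether Theorem 1(c) holds for larger $\gamma$.

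## REFERENCES

Noga Alon, Yossi Matias, and Mario Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1), 1999.

Alexandr Andoni, T. S. Jayram, and Mihai Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In *SODA*, 2010.

Anonymous. Differentially private cycle counting: Local lower bounds and shuffle estimators. Under review at *ICLR*, 2027.

Victor Balcer, Albert Cheu, Matthew Joseph, and Jieming Mao. Connecting robust shuffle privacy and pan-privacy. In *SODA*, 2021. arXiv:2004.09481.

Raef Bassily and Adam Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

Nir Bitansky, Saroja Erabelli, Rachit Garg, and Yuval Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive 2025/1442, 2025.

Christian Borgs, Jennifer Chayes, László Lovász, Vera T. Sós, and Katalin Vesztergombi. Convergent sequences of dense graphs I: Subgraph frequencies, metric properties and testing. *Advances in Mathematics*, 219(6), 2008.

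Mark Bun and Thomas Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

Xian Chen and Pan Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

Albert Cheu and Jonathan Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In *STOC*, 2021. arXiv:2009.08000.

Alin Dobra, Minos Garofalakis, Johannes Gehrke, and Rajeev Rastogi. Processing complex aggregate queries over data streams. In *SIGMOD*, 2002.

Talya Eden, Quanquan C. Liu, Sofya Raskhodnikova, and Adam Smith. Triangle counting with local edge differential privacy. In *ICALP*, 2023. arXiv:2305.02263.

Juanru Fang and Ke Yi. Counting subgraphs under shuffle differential privacy. In *CCS*, 2025.

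Badih Ghazi, Ravi Kumar, Pasin Manurangsi, and Rasmus Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. In *ICML*, 2020.

Anupam Gupta, Aaron Roth, and Jonathan Ullman. Iterative constructions and private data release. In *TCC*, 2012.

Jacob Imola, Takao Murakami, and Kamalika Chaudhuri. Differentially private triangle and 4-cycle counting in the shuffle model. In *CCS*, 2022. arXiv:2205.01429.

Yi Li, Huy L. Nguyen, and David P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, 2014.

László Lovász and Balázs Szegedy. Contractors and connectors of graph algebras. *Journal of Graph Theory*, 60(1), 2009.

Andrew McGregor, Ilya Mironov, Toniann Pitassi, Omer Reingold, Kunal Talwar, and Salil Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

Amelia Perry, Alexander S. Wein, Afonso S. Bandeira, and Ankur Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 46(5), 2018.

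David E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

Miklos Santha and Umesh V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33(1), 1986.

Vorapong Suppakitpaisarn, Donlapark Ponnoprat, Nicha Hirankarn, and Quentin Hillebrand. Counting graphlets of size $k$ under local differential privacy. In *AISTATS*, 2025. arXiv:2505.12954.

## A TECHNICAL APPENDIX

This appendix proves Lemmas 1 and 2, then Lemmas 5–7, and finally Proposition 1.

### A.1 Summation: Lemma 1

In the local model each user adds $\mathrm{Lap}(2\sqrt B\Delta/\varepsilon)$ to each coordinate. An edge lies in two rows, so the tuple is $\varepsilon$-edge-DP.

For the shuffle model, shift each $f_v$ by a public vector to make it nonnegative. Fix $\sigma>0$ and put $q=e^{-1/\sigma}$. For each coordinate $b$, user $v$ draws three independent variables. Two of them, $N^+$ and $N^-$, are negative binomial with generating function $((1-q)/(1-qx))^{1/(\gamma n)}$. The third, $Z$, is Poisson with mean $\Lambda$. The user sends $f_{v,b}+N^++Z$ copies of $(b,+)$ and $N^-+Z$ copies of $(b,-)$.

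Let $|S|\ge\gamma n$, and write a subscript $S$ for sums over $S$. In coordinate $b$, the view is equivalent to
$$\big(f_{S,b}+N_S^+-N_S^-,\ \ N_S^-+Z_S\big).$$
Deleting $N^-_S$ from the second entry changes the joint law in total variation by at most $\mathbb E[N_S^-]\cdot\mathrm{TV}(Z_S+1,Z_S)$. This tends to zero as $\Lambda\to\infty$, uniformly in $S$ and the graph. Choose $\Lambda$ so that the total over coordinates is at most $\delta/8$.

After the deletion, the second entry is independent of the first and of the data. The noise $N_S^+-N_S^-$ is a discrete Laplace variable of scale $\sigma$ plus an independent term. One edge shifts $f_S$ by an integer vector $z$ with $\|z\|_2\le2\Delta$, so the two laws of coordinate $b$ are $(|z_b|/\sigma,0)$-close. By the composition rules of §2, a scale
$$\sigma=O\big(\Delta\sqrt{\min\{B,\log(2/\delta)\}}/\varepsilon\big)$$
makes the modified views $(\varepsilon,\delta/2)$-close. The true views are then $(\varepsilon,\delta)$-close. With all users present, the difference of the two counts has noise variance $2q/(\gamma(1-q)^2)\le2\sigma^2/\gamma$. □

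### A.2 The four queries: Lemma 2

Every scale in the lemma is $\Omega(n^{-3/2})$, so $C\theta\le1$ forces $n=\Omega(C^{2/3})$. We may therefore assume that $n$ exceeds any required power of $1/\eta$.

Put $u_v(g)=\langle w_v,g\rangle$. For uniform $g$ it is sub-Gaussian with variance proxy at most one, so its moments are bounded. Let $\bar u_v(g)$ be its clipping to $[-\tau,\tau]$, with $\tau\ge1$. We choose clipping levels on the lattice of the clipped quantity, so all summands are integers up to a public scaling. For a product of $p$ such variables,
$$\Big|\prod u-\prod\bar u\Big|\le\Big|\prod u\Big|\,\frac{\max|u|}{\tau},\qquad\text{hence}\qquad\Big\|\prod u-\prod\bar u\Big\|_{L^2}=O(1/\tau).\tag{2}$$
In parts (a)–(c) we make the mean absolute error at most $\eta^2$, which suffices by Markov's inequality.

**(a)** We have $R_p(g_1,\dots,g_p)=\frac1n\sum_v\prod_lu_v(g_l)$. The clipped summand has sensitivity at most $p\tau^{p-1}/\sqrt n$. By Lemma 1 and (2), the mean error is $O(1/\tau+\tau^{p-1}/(\varepsilon n))$ locally and $O(1/\tau+\tau^{p-1}/(\varepsilon n^{3/2}))$ with shuffling. Take $\tau$ to be a large multiple of $\eta^{-2}$.

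**(b)** We have $g^\top\bar Ag'=\frac1n\sum_vg_v\langle a_v,g'\rangle$, and each summand has sensitivity one. Lemma 1 gives error $O(1/(\varepsilon n))$.

**(c)** Draw fresh public uniform sign vectors $h_1,\dots,h_n$. User $v$ sends
$$X_v=u_v(g)+\mathrm{Lap}\Big(\frac4{\varepsilon\sqrt n}\Big),\qquad Y_v=\bar u_v(h_v)\,\bar u_v(g')+\mathrm{Lap}\Big(\frac{8\tau}{\varepsilon\sqrt n}\Big).$$
Each report is $\varepsilon/4$-DP in each bit of the row, and an edge affects four reports. The analyzer forms $\hat x=X/\sqrt n$ and $\hat y=\frac1n\sum_vY_vh_v$, and returns $\langle\hat x,\hat y\rangle$.

Let $x=\bar Ag$ and $y=\bar A^2g'=\frac1n\sum_vu_v(g')w_v$. The target is $\langle x,y\rangle$, and $\mathbb E\|x\|^2,\mathbb E\|y\|^2\le1$. Given $g$ and $g'$, the vectors $\hat x$ and $\hat y$ are independent. The first has mean $x$; call the mean of the second $y'$.

*Bias.* Since $\mathbb E_h[u_v(h)h]=w_v$, we have $y-y'=\frac1n\sum_v\mathbb E_{h_v}[e_vh_v]$, where $e_v$ is the clipping error of the product in $Y_v$. The coordinates of $h_v$ are orthonormal, so Bessel's inequality gives $\|\mathbb E_{h_v}[e_vh_v]\|^2\le\mathbb E_{h_v}e_v^2$. By (2), $\mathbb E\|y-y'\|^2=O(\tau^{-2})$. Hence $\mathbb E|\langle x,y-y'\rangle|=O(1/\tau)$.

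*Variance.* Given $g$ and $g'$,
$$\mathrm{Cov}(\hat x)=\sigma_1^2I,\qquad\mathrm{Cov}(\hat y)\preceq\frac1{n^2}\sum_v\mathbb E[Y_v^2h_vh_v^\top]\preceq\sigma_2^2I,$$
where $\sigma_1^2=32/(\varepsilon n)^2$ and $\sigma_2^2=\tau^4/n+128\tau^2/(\varepsilon n)^2$. So the conditional variance of $\langle\hat x,\hat y\rangle$ is at most $\sigma_1^2\|y'\|^2+\sigma_2^2\|x\|^2+n\sigma_1^2\sigma_2^2$. When $Cn^{-3/4}\le\varepsilon\le1$, its expectation is
$$O\Big(\tau^4\Big(\frac1n+\frac1{\varepsilon^2n^2}+\frac1{\varepsilon^4n^3}\Big)\Big)=O(\tau^4/C).$$
The mean error is $O(1/\tau+\tau^2/\sqrt C)$. Take $\tau$ to be a large multiple of $\eta^{-2}$ and $C$ of order $\tau^6$.

**(d)** Put $y^l_x=\langle\bar Aw_x,g_l\rangle=\frac1n\sum_vA_{vx}u_v(g_l)$. The target is $\frac1n\sum_x\prod_ly_x^l$. Let $\ell=\lfloor(c\eta^3n)^{1/(p-1)}\rfloor\ge1$ for a small constant $c$. Partition $[n]$ into $B\le2n/\ell$ blocks of size at most $\ell$. Draw fresh public sign vectors $h^1,\dots,h^p$, uniform subject to $\prod_lh_x^l=1$ for every $x$. Each is marginally uniform because $p\ge2$. For each block $b$, define
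$$Z_b^l=\frac1{\sqrt\ell}\sum_{x\in b}h_x^ly_x^l=\frac1n\sum_vu_v(g_l)\cdot\frac1{\sqrt\ell}\sum_{x\in b}A_{vx}h_x^l.$$

User $v$ clips both factors of its summand at levels $\tau=\Theta(\sqrt{\log n})$. By Hoeffding's inequality and a union bound, no clipping occurs with probability at least $1-1/n$. One bit moves the first factor by at most $n^{-1/2}$. It moves the second factor by at most $\ell^{-1/2}$, and only in one block. The user's vector, indexed by $(b,l)$, therefore has $\ell_2$ sensitivity
$$O\big(\tau\sqrt{B/n}+\tau/\sqrt\ell\big)=O(\tau/\sqrt\ell).$$
Lemma 1 releases the averages with independent centered noises $\xi_b^l$ of standard deviation $O(\log(n/\delta)/(\varepsilon n\sqrt\ell))$. This is at most one at the stated scale, with $C=\eta^{-O(1)}$.

When no clipping occurs, the analyzer obtains
$$\widehat T=\frac{\ell^{p/2}}n\sum_b\prod_{l=1}^p(Z_b^l+\xi_b^l).$$
We analyze this unclipped variable without conditioning. The mean of $\prod_lh^l_{x_l}$ is one if all $x_l$ coincide and zero otherwise. So, given the $g_l$, the mean of $\widehat T$ is the target, and different blocks are independent. Each $y_x^l$ is sub-Gaussian with variance proxy at most one. Given the $g_l$, each $Z_b^l$ is sub-Gaussian with proxy $\ell^{-1}\sum_{x\in b}(y^l_x)^2$. Thus all fixed moments of $Z_b^l$ are $O(1)$. By Hölder's inequality, the mean squared error is at most
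$$\frac{\ell^p}{n^2}\sum_b\mathbb E\prod_l\big((Z_b^l)^2+1\big)=O(\ell^{p-1}/n)=O(c\eta^3).$$
Chebyshev's inequality and the $1/n$ chance of clipping give the claim. □

### A.3 Hellinger estimates

In the lower-bound proofs we fix the public coins; the bounds survive averaging over them. Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $h$ is a metric, it dominates total variation, and it does not increase under post-processing. Also $h^2$ is subadditive over products. We will use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality.

**Lemma 8.** *(i) If $P,Q$ are $(\varepsilon,\delta)$-close, then $h(P,Q)\le\kappa$.*

*(ii) Let $x,x'$ have the same product law on a finite set, with any coupling. Let $x^{(i)}$ be $x$ with coordinate $i$ resampled. For any family of laws $(P_x)$,*
$$\mathbb E\,h^2(P_x,P_{x'})\le2\sum_i\mathbb E\,h^2(P_x,P_{x^{(i)}}).$$

*(iii) Let $\omega,\omega'$ be independent and uniform on a finite set $\Omega$. Let $\bar P=\mathbb EP_\omega$, and let $\pi$ be the posterior of $\omega$ given a sample from $P_\omega$. Then*
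$$\mathbb E\,\chi^2(\pi\,\|\,\mathrm{unif})=\mathbb E\,\chi^2(P_\omega\|\bar P)\le|\Omega|\;\mathbb E\,h^2(P_\omega,P_{\omega'}).$$

*Proof.* (i) Write $p,q$ for densities. Where $q\le p\le e^\varepsilon q$, we have $(\sqrt p-\sqrt q)^2\le p\varepsilon^2/4$. Where $p>e^\varepsilon q$, inserting $\sqrt{e^\varepsilon q}$ gives $(\sqrt p-\sqrt q)^2\le2(p-e^\varepsilon q)+p\varepsilon^2/2$. The region $p\ge q$ therefore contributes at most $2\delta+\varepsilon^2/2$. The other region is symmetric.

(ii) Let $\Phi(x)=\sqrt{dP_x}\in L^2$. The left side is at most $4\,\mathbb E\|\Phi-\mathbb E\Phi\|^2$. Apply the Efron–Stein inequality pointwise and integrate.

(iii) By Bayes' rule, both sides of the equality are $\mathbb E\int(p_\omega-\bar p)^2/\bar p$. This equals $\frac12\mathbb E\int(p_\omega-p_{\omega'})^2/\bar p$. For $\omega\ne\omega'$, we have $(\sqrt{p_\omega}+\sqrt{p_{\omega'}})^2\le2(p_\omega+p_{\omega'})\le2|\Omega|\bar p$, which gives the inequality. □

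For $\Omega=\{\pm1\}$, part (iii) says that the posterior mean has second moment at most $h^2(P_{+1},P_{-1})$.

### A.4 The count gap: Lemma 5

Since $H$ is connected, the padding contributes a fixed number of homomorphisms. Every other homomorphism projects, through the classes, to a homomorphism $\phi:H\to F$. Over each $\phi$ there are $m^k$ maps, all but $O(m^{k-1})$ of them injective. An injective map is a homomorphism with probability
$$\mathbb E\prod_{xy\in E(H)}\frac{1+\beta_x(\phi(y))\beta_y(\phi(x))}2=2^{-e(H)}\sum_{S\subseteq E(H)}\ \prod_{x\in V(H)}\mathbb E\prod_{y:\,xy\in S}\beta_x(\phi(y)),$$
where $\beta_x$ is the type of the image of $x$.

Consider the coordinates that occur an odd number of times in the last product. Its expectation is $1$ if there are none, $b_{\phi(x)}$ if they are all the coordinates, and $0$ otherwise. Which case occurs does not depend on the parities. So every term is at least as large under $\mathcal G_+$ as under $\mathcal G_-$.

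Now take $\phi$ to be the identity on $F$, extended homomorphically to the attached trees, and take $S=E(F)$. This term equals $\prod_ib_i$, which is $+1$ under $\mathcal G_+$ and $-1$ under $\mathcal G_-$. The two expected counts therefore differ by at least $2^{1-e(H)}m^k-O(m^{k-1})$. Maps with disjoint images give independent indicators, so each variance is $O(m^{2k-1})$. Let $t^*$ be the midpoint of the means and apply Chebyshev's inequality. □

### A.5 Cutting the seam: Lemma 6

Let $\Omega$ be the set of types of class $i$ with parity $b_i$. Let $W$ collect all types outside $V_i$. A row in class $i$ has $N\le km$ bits that can be nonzero. Write $x(\omega,W)\in\{0,1\}^N$ for these bits when the row type is $\omega$. Since $F$ has minimum degree at least two, each coordinate of a column type is an unbiased sign. Hence, for each fixed $\omega$, the vector $x(\omega,W)$ is uniform on $\{0,1\}^N$.

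For $v\in V_i$, define a law $Q_v(x)$ as follows. In the local model it is the law of $v$'s message on row $x$. In the shuffle model it is the law of the union of $v$'s messages with those of all padding users. These inputs occur in a genuine graph, namely the padding clique together with a star at $v$. By privacy and Lemma 8(i), flipping one bit of $x$ moves $Q_v(x)$ by at most $\kappa$ in $h$. Resampling a bit flips it with probability one half, so Lemma 8(ii) gives
$$\mathbb E_W\,h^2\big(Q_v(x(\omega,W)),\,Q_v(x(\omega',W))\big)\le N\kappa^2\qquad\text{for all }\omega,\omega'\in\Omega.\tag{3}$$
Below, $\alpha,\beta\in\Omega^{V_i}$ denote the row and column types of class $i$.

**Shuffle model.** Let $P(\alpha,W)$ be the law of the union of the messages from $V_i$ and the padding. It is obtained from $Q_v(x(\alpha_v,W))$ by adding independent messages that do not depend on $\alpha_v$. By (3), resampling $\alpha_v$ moves it by at most $N\kappa^2$ in expected $h^2$. Take $\alpha$ and $\beta$ independent. Apply Lemma 8(ii) for each $W$ and average:
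$$\mathbb E\,h^2\big(P(\beta,W),P(\alpha,W)\big)\le2mN\kappa^2.$$
The tied experiment uses $P(\beta,W)$ and the untied one uses $P(\alpha,W)$. Given $(\alpha,\beta,W)$, the remaining users add independent messages with the same law in both experiments. The total variation is therefore at most $\sqrt{2mN}\,\kappa=O(m\kappa)$.

**Local model.** Reveal $W$ to the analyzer. Let $M$ be the messages from outside $V_i$, and let $Y_v$ be the message of $v\in V_i$. The pair $(W,M)$ has the same law in both experiments. In the untied experiment, given $(W,M)$, the $Y_v$ are independent with laws $\bar Q_v=\mathbb E_\omega Q_v(x(\omega,W))$. Taking expectations in the tied experiment, the chain rule gives
$$\mathrm{KL}(\text{tied}\,\|\,\text{untied})=\sum_{v\in V_i}\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_v\mid W,M,Y_{<v})\,\|\,\bar Q_v\big)\le\sum_{v\in V_i}\mathbb E\,\chi^2\big(\mathcal L(Y_v\mid W,M,\beta_{-v})\,\|\,\bar Q_v\big).$$
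The inequality uses convexity of KL and the fact that $Y_{<v}$ is generated from $(W,\beta_{-v})$ with fresh coins.

Let $\pi_v$ be the posterior of $\beta_v$ given $(W,M,\beta_{-v})$. Then
$$\mathcal L(Y_v\mid W,M,\beta_{-v})-\bar Q_v=\sum_\omega\Big(\pi_v(\omega)-\frac1{|\Omega|}\Big)\big(Q_v(x(\omega,W))-\bar Q_v\big).$$
By Cauchy–Schwarz, the $v$th $\chi^2$ term is at most
$$\chi^2(\pi_v\|\mathrm{unif})\cdot J_v(W),\qquad J_v(W)=\mathbb E_\omega\,\chi^2\big(Q_v(x(\omega,W))\,\|\,\bar Q_v\big).$$

Fix $(W,\beta_{-v})$. Changing $\beta_v$ changes at most one bit in each of $N$ rows outside $V_i$. By subadditivity, it moves the law of $M$ by at most $N\kappa^2$ in $h^2$. Lemma 8(iii) then gives
$$\mathbb E\big[\chi^2(\pi_v\|\mathrm{unif})\mid W,\beta_{-v}\big]\le|\Omega|N\kappa^2$$
for every value of the conditioning variables. Lemma 8(iii) and (3) give $\mathbb EJ_v(W)\le|\Omega|N\kappa^2$. The divergence is therefore at most $m(|\Omega|N\kappa^2)^2=O(m^3\kappa^4)$, and Pinsker's inequality finishes the proof. □

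### A.6 Flipping a column parity: Lemma 7

Let $i_1,\dots,i_D$ be the neighbors of $j$ in $F$, and put $\beta^l=(\beta_u(i_l))_{u\in V_j}$. The vectors $\beta^1,\dots,\beta^{D-1}$ are independent and uniform. Let $W$ consist of $\beta^{r+1},\dots,\beta^{D-1}$, all row types, and all column types outside $V_j$. Define the coordinatewise product
$$z=q_j\,\beta^1\cdots\beta^r.$$
The pair $(W,z)$ determines $\beta^D$.

For $l\le r$, define $M_l$ as follows. In the local model it is the tuple of messages from $V_{i_l}$. In the shuffle model it is the union of those messages with the messages of $\lceil\gamma n\rceil$ padding users, using disjoint padding sets for different $l$. By (1), only class $i_l$ sees $\beta^l$. This has three consequences:

1. Given $W$, the pairs $(\beta^l,M_l)$ for $l\le r$ are independent.
2. The law of $(W,M_1,\dots,M_r)$ does not depend on $q_j$.
3. The view is a post-processing of $(W,M_1,\dots,M_r,z)$, by a rule that does not depend on $q_j$.

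Flipping one coordinate of $\beta^l$ flips one bit in each of the $m$ rows of $V_{i_l}$. In the local model this moves the law of $M_l$ by at most $m\kappa^2$ in $h^2$. In the shuffle model, note that these rows have no entries in $V_{i_l}$ or in the padding, so any choice of them occurs in a genuine graph. The flip changes $m$ edges of that graph. Robustness and the triangle inequality bound the change by $m\kappa$ in $h$. In both models the change in $h^2$ is at most $\lambda$.

Put $\mu_{l,u}=\mathbb E[\beta^l_u\mid W,M_l,\beta^l_{-u}]$. Lemma 8(iii) gives $\mathbb E[\mu_{l,u}^2\mid W]\le\lambda$. Given $W$, all the $M_l$ and all the $\beta^l_{-u}$, the sign $z_u$ has mean $q_j\prod_{l\le r}\mu_{l,u}$. A sign with mean $\mu$ has divergence at most $\mu^2$ from a uniform sign. The earlier coordinates $z_{<u}$ are functions of the $\beta^l_{-u}$, so the chain rule and convexity give
$$\mathrm{KL}\big(\mathcal L(W,M_1,\dots,M_r,z)\,\big\|\,\mathcal L(W,M_1,\dots,M_r)\otimes\mathrm{unif}\big)\le\sum_{u\in V_j}\mathbb E\prod_{l\le r}\mu_{l,u}^2\le m\lambda^r.$$
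The reference law is the same for both values of $q_j$. Applying Pinsker's inequality to each gives total variation at most $2\sqrt{m\lambda^r/2}$. □

### A.7 Per-edge protocols: Proposition 1

Both halves are standard. The upper bound is the projection argument used for cuts by Gupta et al. (2012). Debiased randomized response returns a matrix within $O(\sqrt n/\varepsilon)$ of $A$ in expected operator norm. The nearest adjacency matrix $A'$ is within twice that distance of $A$. Replacing one edge of $H$ at a time, as in Lemma 4, shows that the two densities differ by at most $e(H)\|A-A'\|_{\rm op}/n$. This has expectation $O(1/(\varepsilon\sqrt n))$.

The lower bound is the second-moment method for spiked matrices (see Perry et al., 2018). Let $\varepsilon\le1$, and encode each pair between adjacent classes by a sign $s$. Its channel has the form $\bar Q(dy)(1+s\varphi(y))$, with $\int\varphi\,d\bar Q=0$ and $\rho=\int\varphi^2d\bar Q\le\varepsilon^2$. All other pairs are deterministic and can be ignored. Under either $\mathcal G_\pm$, the divergence of the transcript from the product of the laws $\bar Q$ satisfies
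$$1+\chi^2=\mathbb E\prod_{ij\in E(F)}\ \prod_{v\in V_i,\,u\in V_j}\big(1+\rho_{uv}\,\zeta_v(j)\zeta_u(i)\big),$$
where $\zeta_v$ is the product of two independent copies of $\beta_v$.

Each $\zeta_v$ is uniform among types of parity $+1$, so every monomial has nonnegative mean. We may therefore raise every $\rho_{uv}$ to $\varepsilon^2$. Put $S_{ij}=\sum_{v\in V_i}\zeta_v(j)$, a sum of $m$ independent uniform signs. Using $1+x\le e^x$, the bound $S_{ij}S_{ji}\le(S_{ij}^2+S_{ji}^2)/2$, and Hölder's inequality, we get
$$1+\chi^2\le\max_{i,j}\,\mathbb E\exp\big(e(F)\varepsilon^2S_{ij}^2\big)\le\big(1-2e(F)\varepsilon^2m\big)^{-1/2}$$
whenever $2e(F)\varepsilon^2m<1$. For $m=\lfloor c\min\{n,\varepsilon^{-2}\}\rfloor$ with $c$ small, both transcripts are within total variation $1/8$ of the same law. Lemma 5 and the last paragraph of the proof of Theorem 3 complete the argument. □
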